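# Privacy in Distributed Average Consensus against Locally Bounded Adversaries with Few Secure Links

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Gaussian masking mechanism of Gupta, Katz and Chopra protects real inputs in average consensus by exchanging secrets over every link. We show that few links suffice, even against a passive adversary that corrupts any number of agents and taps any number of links, provided at most $t\ge1$ links of each honest agent are compromised. For every network of $n$ agents and every $0<\eta\le1$, there exist links and variances with which each agent sends $O(\eta^{-2}+(t/\eta)\log(2+n\eta/t))$ secret values, in one round. The average remains exact. The mask covariance, and the KL-divergence between the views of any such adversary on any two input vectors, are within a factor $1+\eta$ of their values under the full mechanism. For $\eta\le1/6$, the number of links is optimal up to a constant factor on worst-case networks, among mechanisms with independent link noise. With $O((\eta^{-2}+t/\eta)\log^2n)$ values per agent, the upper bounds on covariance and divergence hold even if only the selected links count towards $t$.

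*Keywords:* Privacy, average consensus, semi-honest agents, locally bounded adversary, spectral sparsification.

## 1. INTRODUCTION

In distributed average consensus, the agents of a network compute the mean of their inputs by talking to their neighbors. Their messages can expose the inputs. Gupta et al. (2017) limit this exposure with Gaussian masks that cancel across links. Their main result (Theorem 4, extended to coalitions in Claim 10) concerns input vectors at distance at most $\delta$ that have the same sum on each component of the honest graph. It bounds the KL-divergence between the resulting views by $\epsilon\delta^2$. Gupta et al. (2020) obtained the sharp coefficient $\epsilon=1/(4\sigma^2\mu)$, where $\sigma^2$ is the noise variance and $\mu$ is the algebraic connectivity of the honest graph. In both papers every link carries secrets and every link between honest agents is secure. An agent may therefore send $n-1$ secrets.

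For inputs with a known bound, modular masks give perfect privacy, and only connectivity matters (Gupta et al., 2018, 2019). For Gaussian masks the spectrum matters too, so dropping links can be costly. Sabater et al. (2020) show that logarithmically many random partners per agent suffice against a constant fraction of colluders. They require that any two agents can be linked and that the coalition does not depend on the random choice. We treat arbitrary networks and adversaries that know the chosen links.

If no link is compromised, the sparsifiers of Batson et al. (2012) preserve the divergence within a factor $1+\eta$ using $O(n/\eta^2)$ links. Zhu et al. (2019) introduced sparsifiers that tolerate a bounded *total* number of faults. Tolerating any $k$ tapped links, however, forces each agent to keep $k+1$ of its links, or all of them if it has fewer. This leaves little to save when the number of faults is proportional to $n$.

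The alternative is to bound the faults *at each agent*, as Koo (2004) does for broadcast. Bodwin et al. (2024) constructed sparse subgraphs that preserve connectivity under such link faults. Parter and Tzalik (2025) found their optimal size, $\Theta(nt\log(n/t))$, and also treated vertex faults. These subgraphs preserve which sums are revealed, but they do not preserve $\epsilon$.

*Paper Contribution:* For an integer $t\ge1$ and $0<\eta\le1$, let

$$B(n,t,\eta)=\frac1{\eta^2}+\frac t\eta\log\Big(2+\frac{n\eta}t\Big).$$

Theorem 11 shows that $O(B)$ secrets sent per agent reproduce the privacy of the full mechanism within a factor $1+\eta$. One choice of links works for all inputs and all adversaries allowed by (A4) below. For constant $\eta$, this costs the same order of links as preserving connectivity alone. For constant $t$ and $\eta$, it replaces up to $n-1$ secrets per agent by $O(\log n)$, although the adversary may tap an entire perfect matching. Theorem 12 handles a larger class of adversaries at the price of additional logarithmic factors. Theorem 14 shows that, for $\eta\le1/6$ and independent link noise of any distribution, some networks need $\Omega(n\min\{n,B\})$ links for the guarantee of Theorem 11.

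The main tool is a decomposition of any weighted graph into a sparse remainder and overlapping, well-connected blocks (Lemmas 4 and 5). It draws on two older ideas: trading density against size to find an expander (Komlós and Szemerédi, 1996), and linearizing an entropy inequality to obtain a spectral gap (Rothaus, 1981). The use of expansion against local faults comes from Bodwin et al. (2024). Sparsifying by repeated signing follows Marcus et al. (2015) and Reis and Rothvoss (2020).

We make the following **assumptions**:

**A1**: All agents execute the protocol correctly.

**A2**: The mechanism, including its links and variances, is public.

**A3**: The network is undirected and known when the links are selected.

**A4**: A link is *compromised* if it is tapped or has a semi-honest endpoint. The compromised links are fixed before the masks are drawn, and each honest agent has at most $t$ of them. All other links are secure.

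## 2. NOTATIONS AND REQUISITES

Logarithms are natural unless marked otherwise. For a symmetric matrix $M$, we write $\mathscr R(M)$, $M^\dagger$ and $\|M\|$ for its range, pseudo-inverse and operator norm. The positive semi-definite order is $\preceq$, and $\mathbf 1_i$ is a standard basis vector.

*Lemma 1.* (Kyng et al., 2020, Corollary 1.6) For any real vectors $u_1,\dots,u_m$ there are signs $s_i\in\{-1,1\}$ with

$$\Big\|\sum_i s_iu_iu_i^T\Big\|\le4\Big\|\sum_i\|u_i\|^2u_iu_i^T\Big\|^{1/2}.$$

### *2.1 Probability & Information Theory*

For a possibly singular covariance $\Sigma$,

$$D_{KL}\big(\mathcal N(x,\Sigma)\,\|\,\mathcal N(x',\Sigma)\big)=\sup_f\Big\{f^T(x-x')-\tfrac12f^T\Sigma f\Big\}.\tag{1}$$

This equals $\frac12(x-x')^T\Sigma^\dagger(x-x')$ if $x-x'\in\mathscr R(\Sigma)$, and is infinite otherwise. For any distributions $P,P'$ and bounded measurable $g$, the Donsker–Varadhan inequality states that

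$$D_{KL}(P\|P')\ge E_Pg-\log E_{P'}e^g.\tag{2}$$

*Lemma 2.* (Matrix Chernoff bound; Tropp, 2012) Let $X_i$ be independent random symmetric matrices of dimension at most $n$, with $0\preceq X_i\preceq RI$ and $\sum_iEX_i=I$. For $0<\alpha\le1$,

$$Pr\Big(\Big\|\sum_iX_i-I\Big\|>\alpha\Big)\le2n\,e^{-\alpha^2/(3R)}.$$

### *2.2 Graph Theory*

The network is a simple graph $\mathcal G=(\mathcal V,\mathcal E)$ with $n\ge2$ agents. For $e=\{i,j\}$ with $i<j$, let $\nabla_e=\mathbf 1_i-\mathbf 1_j$. A *profile* is a vector $w\in\mathbb R_{\ge0}^{\mathcal E}$, taken to be zero on non-edges. For $F\subseteq\mathcal E$ and $f\in\mathbb R^n$, put

$$L_w^F=\sum_{e\notin F}w_e\nabla_e\nabla_e^T,\qquad Q_w^F(f)=f^TL_w^Ff.$$

We omit $F$ when it is empty, and omit $w$ when all its entries equal $1$. For $\pi\in\mathbb R^n_{\ge0}$, let

$$\mathrm{Var}_\pi(f)=\min_a\sum_i\pi_i(f_i-a)^2.$$

The minimum is attained at the $\pi$-weighted mean of $f$.

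*Definition 1.* (Load) A profile has *load at most $D$* if each link in its support can be assigned to one endpoint, its *sender*, so that no agent is the sender of more than $D$ links.

Such a profile uses at most $nD$ links. Every profile has load at most $n$.

## 3. PRIVACY MECHANISM

Subsection 3.1 describes masking with a given profile. Subsections 3.2 and 3.3 develop the selection of a profile with small load.

### *3.1 Masking of Real Inputs*

Fix $\sigma>0$, a profile $w$ and its senders. Let $x\in\mathbb R^n$ be the input vector.

(1) For each $e$ with $w_e>0$, its sender draws $b_e\sim\mathcal N(0,2\sigma^2w_e)$ independently. On the other links, $b_e=0$.

(2) The sender transmits $b_e$ to the other endpoint.

(3) Agent $i$ computes coordinate $i$ of $\tilde x=x+\sum_e\nabla_eb_e$.

(4) The agents run any average consensus protocol on $\tilde x$.

*Claim 3.* The vectors $x$ and $\tilde x$ have the same average, because each $\nabla_e$ sums to zero. By independence, the mask $\tilde x-x$ has covariance $2\sigma^2L_w$.

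*Remark 1.* We call the case $w\equiv1$ the *full mechanism*. It is equivalent to that of Gupta et al. (2017), where $b_e$ is the difference of two independent $\mathcal N(0,\sigma^2)$ values. The sum of those two values is independent of $b_e$ and gives an adversary no further information.

### *3.2 Decomposition into Blocks*

For real $1\le d\le n$, let

$$\Lambda(d)=\frac d{4\log(4en/d)}.$$

*Definition 2.* ($d$-block) A nonzero profile $z$ is a *$d$-block* if some $\pi\in\mathbb R^n_{\ge0}$ satisfies:

- (B1) $z_{ij}\le\min\{\pi_i,\pi_j\}$ for every link $\{i,j\}$;
- (B2) $\sum_jz_{ij}\ge d\pi_i/8$ for every agent $i$;
- (B3) $Q_z(f)\ge\Lambda(d)\,\mathrm{Var}_\pi(f)$ for every $f$.

A positive multiple of a $d$-block is a $d$-block, since $\pi$ can be scaled with it.

*Lemma 4.* Every nonempty subgraph $(X,J)$ of $\mathcal G$ with minimum degree at least $d$ supports a $d$-block.

**Proof.** (By maximization) Put $k=d/4$ and $\lambda=\Lambda(d)/2=d/(8\log(en/k))$. Define

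$$\varphi(a,b)=\frac{ab}{a+b},\qquad \ell(s)=\min\{0,\log(ks)\},\qquad h(s)=\int_0^s\ell(u)\,du,$$

with $\varphi(0,0)=0$. Among probability vectors on $X$, let $\pi$ maximize the continuous function

$$\Psi(\pi)=\sum_{\{i,j\}\in J}\varphi(\pi_i,\pi_j)+\lambda\sum_{i\in X}h(\pi_i).$$

Since $|X|>d>k$, comparison with the uniform vector gives

$$\Psi(\pi)\ge\frac{|J|}{2|X|}-\lambda\log\frac{e|X|}k\ge\frac d4-\frac d8=\frac d8.$$

For $i\in\operatorname{supp}\pi$, put

$$q_i=\sum_{j:\{i,j\}\in J}\frac{\pi_j^2}{(\pi_i+\pi_j)^2}.$$

At a maximum, the partial derivatives $q_i+\lambda\ell(\pi_i)$ have a common value $\nu$ on $\operatorname{supp}\pi$. We have $\sum_i\pi_iq_i=\sum_J\varphi(\pi_i,\pi_j)$. Also $s\ell(s)\ge h(s)$, because $\ell$ is nondecreasing. Averaging the derivatives with weights $\pi_i$ therefore gives $\nu\ge\Psi(\pi)\ge d/8$. As $\ell\le0$,

$$q_i\ge d/8\qquad(i\in\operatorname{supp}\pi).\tag{3}$$

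On the other hand, $(\pi_i+\pi_j)^2\ge4\pi_i\pi_j$ and the graph is simple, so $q_i\le1/(4\pi_i)$. Hence $\pi_i\le2/d<1/k$. In particular, $h$ is smooth near each positive $\pi_i$, with $h''(\pi_i)=1/\pi_i$.

Set $z_{ij}=\varphi(\pi_i,\pi_j)$ on $J$, and extend $z$ and $\pi$ by zero. Property (B1) is immediate. For $i\in\operatorname{supp}\pi$,

$$\sum_jz_{ij}=\pi_i\sum_{j:\{i,j\}\in J}\frac{\pi_j}{\pi_i+\pi_j}\ge\pi_iq_i.$$

Thus (3) gives (B2), and $z\ne0$.

For (B3), we may assume $\sum_i\pi_if_i=0$. The entries $\pi_i(1+\tau f_i)$ then form a probability vector for small $|\tau|$. Along this line, links with an endpoint outside $\operatorname{supp}\pi$ contribute zero to $\Psi$. For any other link of $J$, the second derivative of its contribution at $\tau=0$ is

$$-\frac{2\pi_i^2\pi_j^2}{(\pi_i+\pi_j)^3}(f_i-f_j)^2\ \ge\ -\frac12z_{ij}(f_i-f_j)^2.$$

The second derivative of $\Psi$ is nonpositive at a maximum. Therefore $0\ge-\frac12Q_z(f)+\lambda\sum_i\pi_if_i^2$, which is (B3). ■

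*Lemma 5.* For $1\le d\le n$, every profile can be written as $w=r+\sum_{j=1}^Nz^j$, where $r$ has load at most $d$, each $z^j$ is a $d$-block, and $N\le|\operatorname{supp}w|-|\operatorname{supp}r|$.

**Proof.** Start with $r=w$. While $\operatorname{supp}r$ contains a subgraph of minimum degree at least $d$, take a block from Lemma 4. Subtract its largest multiple that keeps $r$ nonnegative. Each subtraction removes a link from $\operatorname{supp}r$.

At the end, every nonempty subgraph of $(\mathcal V,\operatorname{supp}r)$ has a vertex of degree less than $d$. Repeatedly delete such a vertex, making it the sender of its remaining links. ■

*Lemma 6.* If $z$ is a $d$-block and $\Lambda(d)\ge1$, then $z_e(\nabla_e^Tf)^2\le(128/d)\,Q_z(f)$ for all $e$ and $f$.

**Proof.** Shift $f$ to have $\pi$-weighted mean zero. By (B2), (B1) and (B3),

$$\frac d8\pi_if_i^2\le\sum_jz_{ij}f_i^2\le2\sum_jz_{ij}(f_i-f_j)^2+2\sum_j\pi_jf_j^2\le4Q_z(f).$$

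Hence $z_{ij}(f_i-f_j)^2\le2\pi_if_i^2+2\pi_jf_j^2\le128\,Q_z(f)/d$. ■

### *3.3 Thinning a Profile*

Let $w$ have load at most $D\le n$, and let $o(e)$ be the sender of $e$. Put $d=D/8$ and $\rho=182/\sqrt D$. Suppose that $\rho\le1/4$ and $\Lambda(d)\ge1$. A *thinning step* proceeds as follows.

(1) Write $w=r+z$ with $z=\sum_jz^j$, using Lemma 5. Let $S=\operatorname{supp}z$.

(2) Let $P_j$ be the orthogonal projection of $\mathbb R^{\mathcal E}$ onto $\{(\sqrt{z_e^j}\,\nabla_e^Tf)_e:f\in\mathbb R^n\}$. For $e\in S$, form the concatenated vector

$$v_e=\Big(\sqrt{z_e^j/z_e}\;P_j\mathbf 1_e\Big)_{j=1}^N.$$

(3) Choose signs $(s_e)_{e\in S}$ such that

$$\Big\|\sum_{e\in S}s_ev_ev_e^T\Big\|\le\rho,\qquad\Big|\sum_{e\in S:\,o(e)=i}s_e\Big|\le\rho D\quad\text{for all }i.\tag{4}$$

(4) Set $w_e^+=r_e+(1+s_e)z_e$ on $S$, and $w_e^+=r_e$ elsewhere.

*Claim 7.* The signs in Step (3) exist, and $w^+$ has load at most $3D/4$.

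**Proof.** The entry $(P_j)_{ee}$ is the maximum of $z^j_e(\nabla_e^Tf)^2$ subject to $Q_{z^j}(f)\le1$. By Lemma 6,

$$\|v_e\|^2=\sum_j\frac{z_e^j}{z_e}(P_j)_{ee}\le\frac{1024}D.$$

For $y=(y_j)_j$, the Cauchy–Schwarz inequality gives

$$(v_e^Ty)^2\le\sum_j(P_jy_j)_e^2.\tag{5}$$

Summing over $e$ shows that $\sum_ev_ev_e^T\preceq I$. The load bound gives $\sum_{e\in S}D^{-1}\mathbf 1_{o(e)}\mathbf 1_{o(e)}^T\preceq I$. Thus the vectors $u_e=(v_e,D^{-1/2}\mathbf 1_{o(e)})$ satisfy $\sum_eu_eu_e^T\preceq2I$ and $\|u_e\|^2\le1025/D$.

Lemma 1 provides signs with $\|\sum_es_eu_eu_e^T\|\le4\sqrt{2050/D}\le\rho$. The two diagonal blocks of this matrix give (4).

By (4), each agent is the sender of at most $(1+\rho)D/2\le5D/8$ links with sign $+1$. Every other link of $w^+$ lies in $\operatorname{supp}r$, which has load at most $D/8$. ■

## 4. PRIVACY ANALYSIS (AGAINST EAVESDROPPER AND SEMI-HONEST AGENTS)

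We first count all compromised links towards the bound $t$, as in (A4). Subsection 4.2 counts only the selected links.

### *4.1 Local Bound on All Links*

*Definition 3.* ($t$-local adversary) An *adversary* is a pair $(C,F)$, where $C\subseteq\mathcal V$ is the set of semi-honest agents and $F\subseteq\mathcal E$ contains every link meeting $C$. Its *view* is $(x_C,(b_e)_{e\in F},\tilde x)$. It is *$t$-local* if every agent outside $C$ meets at most $t$ links of $F$.

Since the view includes $\tilde x$, the consensus phase reveals nothing more. The eavesdropper of Gupta et al. (2017) has $C=F=\emptyset$. Their coalitions of at most $t$ agents are also $t$-local.

Let $\mathrm{KL}_w^F(x,x')$ be the divergence between the views on inputs $x$ and $x'$ under profile $w$.

*Claim 8.* With $y=x-x'$,

$$\mathrm{KL}_w^F(x,x')=\begin{cases}y^T(L_w^F)^\dagger y/(4\sigma^2),&y\in\mathscr R(L_w^F),\\ \infty,&\text{otherwise.}\end{cases}$$

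Moreover, if $L_{w'}^F\succeq L_w^F/\kappa$ for some $\kappa>0$, then $\mathrm{KL}_{w'}^F\le\kappa\,\mathrm{KL}_w^F$.

**Proof.** The view is in bijection with the pair formed by $(b_e)_{e\in F}$ and $x+\sum_{e\notin F}\nabla_eb_e$, since the latter vector equals $x$ on $C$. The two members are independent. The law of the first does not depend on $x$, and the second has law $\mathcal N(x,2\sigma^2L_w^F)$. Both assertions follow from (1). ■

*Definition 4.* (After Gupta et al., 2017) For a given profile and adversary, $x$ and $x'$ are *$\delta$-companions* if $\|x-x'\|\le\delta$ and $x-x'\in\mathscr R(L_w^F)$. They are *$(\delta,\epsilon)$-distinguishable* if $\mathrm{KL}_w^F(x,x')\le\epsilon\delta^2$.

The range condition says that $x$ and $x'$ have equal sums on every component of $(\mathcal V,\operatorname{supp}w\setminus F)$.

The next lemma bounds the damage to one block, however large $C$ is.

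*Lemma 9.* Let $z$ be a $d$-block and $C\subseteq\mathcal V$. Suppose each agent outside $C$ meets at most $t$ links of $F'\subseteq\mathcal E$. For every $f$ there is $\hat f$, equal to $f$ outside $C$, with

$$\sum_{e\in F'}z_e(\nabla_e^T\hat f)^2\le\frac{2t}{\Lambda(d)}\,Q_z(\hat f).$$

**Proof.** Let $a$ be the $\pi$-weighted mean of $f$ over $\mathcal V\setminus C$, or $0$ if $\pi$ vanishes there. Set $\hat f=a$ on $C$. Then $a$ is the $\pi$-weighted mean of $\hat f$. By (B1),

$$z_{ij}(\hat f_i-\hat f_j)^2\le2\pi_i(\hat f_i-a)^2+2\pi_j(\hat f_j-a)^2.$$

Sum over $F'$. The terms of agents in $C$ vanish, and every other agent occurs at most $t$ times. The sum is therefore at most $2t\,\mathrm{Var}_\pi(\hat f)$, and (B3) completes the proof. ■

*Lemma 10.* Let $t\ge1$, let $w$ have load at most $D\le n$, and suppose that

$$\gamma(D):=\frac{364}{\sqrt D}+\frac{128\,t\log(32en/D)}D\le\frac12.$$

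Then the thinning step applies. For every $t$-local adversary and every $f$,

$$|Q_{w^+}^F(f)-Q_w^F(f)|\le\gamma(D)\,Q_w^F(f).$$

**Proof.** Put $\beta=2t/\Lambda(D/8)$, so that $\gamma(D)=2(\rho+\beta)$. Then $\rho,\beta\le1/4$ and $\Lambda(D/8)\ge1$, as the thinning step requires.

Apply Lemma 9 to each block $z^j$ with $F'=F$, and call the resulting vector $f^j$. Put $y_j=(\sqrt{z_e^j}\,\nabla_e^Tf^j)_e$ and $y=(y_j)_j$. Then $P_jy_j=y_j$, and

$$\sum_{e\in F}\sum_j(y_j)_e^2\le\beta\|y\|^2.\tag{6}$$

A link $e\notin F$ avoids $C$, so $\nabla_e^Tf^j=\nabla_e^Tf$ for every $j$. This has two consequences. First, (6) gives $\|y\|^2\le Q_z^F(f)+\beta\|y\|^2$, and hence $\|y\|^2\le2Q_w^F(f)$. Second, $v_e^Ty=\sqrt{z_e}\,\nabla_e^Tf$ for $e\in S\setminus F$, and hence

$$Q_{w^+}^F(f)-Q_w^F(f)=\sum_{e\in S}s_e(v_e^Ty)^2-\sum_{e\in S\cap F}s_e(v_e^Ty)^2.$$

By (4), the first sum has absolute value at most $\rho\|y\|^2$. By (5) and (6), the second has absolute value at most $\beta\|y\|^2$. The total is at most $2(\rho+\beta)Q_w^F(f)$. ■

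*Theorem 11.* (Main result) *Let $w$ be any profile on $\mathcal G$, let $t\ge1$, and let $0<\eta\le1$. There is a profile $w'$, supported within $\operatorname{supp}w$ and of load at most $2^{26}B(n,t,\eta)$, such that for every $t$-local adversary*

$$(1+\eta)^{-1}L_w^F\preceq L_{w'}^F\preceq(1+\eta)L_w^F.\tag{7}$$

*Consequently, for every $\sigma>0$ and every such adversary:*

*(i) the mask covariances under $w$ and $w'$ are within a factor $1+\eta$ of each other;*

*(ii) the two profiles have the same $\delta$-companions, and for all $x,x'$,*

$$(1+\eta)^{-1}\mathrm{KL}_w^F(x,x')\le\mathrm{KL}_{w'}^F(x,x')\le(1+\eta)\,\mathrm{KL}_w^F(x,x');$$

*(iii) if $L_w^F\neq0$ has smallest positive eigenvalue $\mu$ and $\sigma^2\ge(1+\eta)/(4\epsilon\mu)$, then all $\delta$-companions are $(\delta,\epsilon)$-distinguishable under $w'$.*

**Proof.** (By repeated thinning) Put $D_*=2^{26}B(n,t,\eta)$. If $D_*>n$, take $w'=w$. Otherwise, $D_*\ge32et/\eta$ gives $\log(32en/D_*)\le\log(2+n\eta/t)$, and therefore

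$$\gamma(D_*)\le\frac{364\,\eta}{2^{13}}+\frac{128\,\eta}{2^{26}}<\frac\eta{16}.$$

Also, $\gamma(aD_*)\le a^{-1/2}\gamma(D_*)$ for $1\le a\le n/D_*$.

Starting from $w$, apply the thinning step with $D_i=(3/4)^in$, for $i=0,1,\dots$, as long as $D_i\ge D_*$. Claim 7 and Lemma 10 justify each step. The final profile $w'$ has load at most $D_*$, and no step enlarges the support. Summing the errors from the last step backwards,

$$\sum_i\gamma(D_i)\le\gamma(D_*)\sum_{m\ge0}(3/4)^{m/2}\le8\gamma(D_*)\le\eta/2.$$

Thus $\prod_i(1-\gamma(D_i))\ge1-\eta/2\ge(1+\eta)^{-1}$ and $\prod_i(1+\gamma(D_i))\le e^{\eta/2}\le1+\eta$. Lemma 10 now gives (7).

Part (i) follows from Claim 3 and the case $C=F=\emptyset$. By (7), the two matrices have the same kernel and hence the same range, so Claim 8 gives (ii). Part (iii) follows from (ii) and $y^T(L_w^F)^\dagger y\le\|y\|^2/\mu$. ■

*Remark 2.* Take $w\equiv1$ and $\eta=1$. Part (iii) then gives the conclusion of Theorem 4 of Gupta et al. (2017) at their threshold $\sigma^2\ge1/(2\epsilon\mu)$. It does so against every $t$-local adversary, with $O(t\log(2+n/t))$ secrets sent per agent. As $\eta$ decreases, the threshold approaches that of Gupta et al. (2020).

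### *4.2 Local Bound on Selected Links*

Under (A4), a semi-honest neighbor counts towards $t$ even if no secret is exchanged with it. The next result removes this restriction.

*Theorem 12.* *Let $w,t,\eta$ be as in Theorem 11. There is a profile $w'$, supported within $\operatorname{supp}w$, with load $O((\eta^{-2}+t/\eta)\log^2n)$ and $L_{w'}\preceq(1+\eta)L_w$, that has the following property. If $(C,F)$ is an adversary for which each agent outside $C$ meets at most $t$ links of $F\cap\operatorname{supp}w'$, then $\mathrm{KL}_{w'}^F(x,x')\le(1+\eta)\mathrm{KL}_w^F(x,x')$ for all $x,x'$.*

**Proof.** (By sampling, as in Spielman and Srivastava, 2011) Put $d_0=2^{15}(\eta^{-2}+t/\eta)\log(4en)$. If $d_0>n$, take $w'=w$. Otherwise, apply Lemma 5 at the scales $d=2^id_0\le n$ in decreasing order, first to $w$ and then to each remainder. The profile entering scale $d$ has load at most $2d$. This writes $w$ as a final remainder $r$, of load at most $d_0$, plus at most $|\mathcal E|$ blocks.

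For each scale $d$ and link $e$, independently let $\xi_{d,e}=d/d_0$ with probability $d_0/d$, and $\xi_{d,e}=0$ otherwise. Replace each block $z$ of scale $d$ by $z'=(\xi_{d,e}z_e)_e$. Let $w'$ be $r$ plus all the $z'$.

Apply Lemma 2 on $\mathscr R(L_z)$ to the matrices $z'_e(L_z^\dagger)^{1/2}\nabla_e\nabla_e^T(L_z^\dagger)^{1/2}$. Since $\Lambda(d)\ge1$, Lemma 6 allows $R=128/d_0$. Therefore

$$(1-\eta/4)L_z\preceq L_{z'}\preceq(1+\eta/4)L_z\tag{8}$$

fails with probability at most $2n(4en)^{-5}$. At any one scale, an agent is the sender of more than $4d_0$ retained links with probability at most $e^{-2d_0/3}$, by the scalar Chernoff bound. A union bound gives an outcome with none of these failures. For that outcome, the load is at most $d_0+4d_0(1+\log_2n)$, and summing (8) gives $L_{w'}\preceq(1+\eta)L_w$.

Fix an adversary as in the statement, a vector $f$, and a block $z$ of scale $d$. Take $\hat f$ from Lemma 9 with $F'=F\cap\operatorname{supp}w'$. Then

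$$\sum_{e\in F}z'_e(\nabla_e^T\hat f)^2\le\frac d{d_0}\cdot\frac{2t}{\Lambda(d)}Q_z(\hat f)\le\frac\eta4Q_z(\hat f).$$

The vectors $f$ and $\hat f$ agree at both ends of every link outside $F$. With (8), this yields

$$Q_{z'}^F(f)\ge(1-\eta/2)Q_z(\hat f)\ge(1+\eta)^{-1}Q_z^F(f).$$

Sum over the blocks, add $Q_r^F(f)$, and apply Claim 8. ■

## 5. LOWER BOUND (AGAINST EAVESDROPPER)

We now show that wiretaps alone force the number of links in Theorem 11, even if the noise need not be Gaussian.

*Definition 5.* ($\eta$-matching mechanism) In Subsection 3.1, allow the $b_e$ to have arbitrary laws with finite variances $2\sigma^2w'_e$. They remain independent of each other and of the inputs, and are zero on unused links. The mechanism is *$\eta$-matching* if:

- its mask covariance is at most $1+\eta$ times that of the full mechanism, that is, $L_{w'}\preceq(1+\eta)L$;
- for every $t$-local adversary with $C=\emptyset$ and every pair of inputs, its divergence is at most $1+\eta$ times that of the full mechanism.

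*Lemma 13.* An $\eta$-matching mechanism satisfies $L^F\preceq(1+\eta)L_{w'}^F$ for every $F$ of maximum degree at most $t$.

**Proof.** (By a Cramér–Rao argument) Fix $f$ with $q=Q^F(f)>0$, and compare the inputs $x=\tau L^Ff/q$ and $x'=0$. By Claim 8, the full mechanism has divergence $\tau^2/(4\sigma^2q)$.

The adversary can compute $f^T(\tilde x-\sum_{e\in F}\nabla_eb_e)$. On input $x'$, this is a random variable $T$ of variance $v=2\sigma^2Q_{w'}^F(f)$. On input $x$, it is distributed as $T+\tau$. For $R>0$, let $\psi(s)=R\tanh(s/R)$. For any real $c$, (2) gives

$$\begin{aligned}\frac{(1+\eta)\tau^2}{4\sigma^2q}&\ge c\tau E\psi(T+\tau)-\log Ee^{c\tau\psi(T)}\\&=\tau^2\Big(cE\psi'(T)-\frac{c^2}2\mathrm{Var}\,\psi(T)\Big)+o(\tau^2).\end{aligned}$$

Divide by $\tau^2$, let $\tau\to0$, and then let $R\to\infty$. By dominated convergence, $c-c^2v/2\le(1+\eta)/(4\sigma^2q)$ for every $c$. Hence $v>0$, and the choice $c=1/v$ gives $q\le(1+\eta)Q_{w'}^F(f)$. ■

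*Theorem 14.* *There is an absolute constant $c_0>0$ with the following property. For all $n\ge3$, $t\ge1$ and $0<\eta\le1/6$, there is a connected network of $n$ agents on which every $\eta$-matching mechanism uses at least $c_0\,n\min\{n,B(n,t,\eta)\}$ links.*

**Proof.** (By construction) It suffices to give one network for each of the two terms of $B$.

*The term $\eta^{-2}$.* We use a Frobenius norm argument, as in Carlson et al. (2019). Let $\Delta\ge2$ be the largest even integer not exceeding $\min\{n-1,1/(8\eta^2)\}$. Take a connected $\Delta$-regular graph, such as a power of the cycle. The covariance condition and Lemma 13 with $F=\emptyset$ give $\|L_{w'}-L\|\le\eta\|L\|\le2\eta\Delta$.

The squared entries of $L_{w'}-L$ therefore sum to at most $4\eta^2\Delta^2n$. Each unused link contributes $2$ to this sum. So at most $2\eta^2\Delta^2n\le n\Delta/4$ of the $n\Delta/2$ links are unused, and $\Omega(n\min\{n,\eta^{-2}\})$ are used.

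*The logarithmic term.* We use a hypercube construction of the kind that Bodwin et al. (2024) and Parter and Tzalik (2025) use for connectivity. Put

$$k=\Big\lfloor\min\Big\{\frac t{6\eta},\frac n2\Big\}\Big\rfloor\ge1,\qquad m=\lfloor\log_2(n/k)\rfloor\ge1.$$

Take the agents $\{0,1\}^m\times\mathbb Z_k$, and join two of them when their binary words differ in exactly one position. These are more than $n/2$ agents. Attach all remaining agents as leaves.

Fix a position. Let $\mathcal E'$ be the set of links whose endpoints differ there, and put $W=|\mathcal E'|=2^mk^2/2\ge nk/4$. Let $f$ assign to each agent its bit in that position, with each leaf copying its neighbor. Then $(\nabla_e^Tf)^2$ is $1$ on $\mathcal E'$ and $0$ elsewhere. In particular, $Q_{w'}(f)\le(1+\eta)W$.

The set $\mathcal E'$ is a disjoint union of copies of $K_{k,k}$, so it splits into $k$ matchings. Choose $\min\{t,k\}$ of them uniformly at random. Let $F$ consist of their links that lie in $\operatorname{supp}w'$. Then $F$ has maximum degree at most $t$. It contains each link of $\mathcal E'\cap\operatorname{supp}w'$ with probability $p=\min\{1,t/k\}\ge6\eta$.

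Write $U=|\mathcal E'\cap\operatorname{supp}w'|$. Averaging Lemma 13 over $F$ gives

$$W-pU\le(1+\eta)(1-p)Q_{w'}(f)\le(1+\eta)^2(1-p)W\le(1-p+3\eta)W.$$

Thus $U\ge(1-3\eta/p)W\ge W/2$. Summing over the $m$ positions, at least $nkm/8$ links are used.

If $t/(6\eta)>n/2$, then $k\ge n/4$ and this count is $\Omega(n^2)$. Otherwise, $k\ge t/(12\eta)$ and

$$n/k\ge\max\{2,6n\eta/t\}\ge\sqrt{2+n\eta/t}.$$

Then $m\ge\frac14\log(2+n\eta/t)$, and the count is $\Omega(n(t/\eta)\log(2+n\eta/t))$. ■

## 6. DISCUSSION

For $n\ge3$, $t\ge1$ and $\eta\le1/6$, Theorems 11 and 14 determine how many links independent noise needs, on worst-case networks, to match the full mechanism against all $t$-local adversaries:

$$\Theta\Big(n\min\Big\{n,\ \frac1{\eta^2}+\frac t\eta\log\Big(2+\frac{n\eta}t\Big)\Big\}\Big).$$

The mechanism still takes one round, needs no bound on the inputs, and leaves the consensus protocol unchanged.

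The guarantee is relative to the full mechanism. If the compromised links disconnect the network, both mechanisms reveal the component sums. The load counts values sent, so an agent may receive many more, as at the center of a star. The constants are large and have not been optimized.

Theorem 11 is an existence result. Ezeunala and Jiang (2026) give a polynomial-time version of Lemma 1 with a larger constant, but we claim no running time for the maximization in Lemma 4. Whether the additional logarithmic factors in Theorem 12 are necessary is left open.
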